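# Integration without Losers in Two-Sided Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching markets can always merge without hurting anybody, since everyone may keep their partner. I ask how many agents can gain from such a merger. Preferences are independent and uniformly random, there is a fixed number of communities of size of order $n$, and each starts from its men-optimal (or student-optimal) stable matching.

For balanced marriage markets, the answer jumps between two and three communities. With two, if at most $\ell<n$ agents may lose, the largest possible number of winners is of order $n^{1/3}(1+\ell)^{2/3}$ in probability. With three, with high probability every Pareto optimal merger without losers has order $n$ winners. The jump is one case of an exact criterion. The criterion covers communities that are balanced or unbalanced by a constant fraction, and colleges that have a common fixed quota and compare classes seat by seat. For worst-case preferences and many communities, in contrast, every Pareto optimal scheme hurts nearly half of the society in some merger.

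## 1. Introduction

In the model of Gale and Shapley (1962), all agents meet in one market. In practice, school districts, municipalities and medical specialties often run separate clearinghouses. A proposal to merge them is easier to accept if nobody ends up worse off.

Ortega (2018) calls this requirement *weak integration monotonicity* (WIM). He shows that stable mechanisms violate it, although they hurt at most half of the society. He also shows that Pareto optimality conflicts with *integration monotonicity* (IM), which forbids losers in every partial merger too. One combination survives. Starting from the segregated outcome and carrying out Pareto improvements until none is left gives a matching that is Pareto optimal and WIM.

This construction is useful only if there are improvements to carry out. My first goal is to determine when there are many. I work with independent and uniformly random preferences. Each community has size of order $n$, is exactly balanced or unbalanced by a constant fraction, and starts from its student-optimal stable matching.

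Each community $C$ has an explicit index $\rho_C$, which depends on its imbalance and on the colleges' quota $q$. Suppose the communities are all balanced, all have spare seats, or all have spare students. Then a positive fraction of the society can gain with no losers if and only if
$$\sum_C\frac{\rho_C}{1+\rho_C}>1 .$$
Theorem 1 proves this and also settles societies that mix the three kinds. A balanced marriage market has index one, whatever its size. Two such markets therefore lie exactly on the boundary, and three lie above it. Bilateral mergers without losers help a vanishing fraction of the agents, whereas a trilateral one helps a positive fraction.

My second goal is to describe balanced marriage markets, the setting of Ortega's welfare analysis, in more detail. For two communities I find the order of the whole trade-off between winners and losers (Theorem 2). Allowing $\ell$ losers makes order $n^{1/3}(1+\ell)^{2/3}$ winners possible, and no more. Hence no mechanism, stable or not, helps a positive fraction while hurting only a vanishing one.

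With three communities, a Pareto optimal and IM scheme exists with high probability (Proposition 2), so Ortega's three-community counterexample is atypical. With sufficiently many communities of equal size, almost everyone can gain and nobody need lose (Proposition 3).

As a benchmark, I also sharpen the worst case. For suitable preferences and many communities, every Pareto optimal scheme hurts nearly half of the society in some merger (Proposition 1).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 proves the worst-case bound and the criterion. Section 5 treats balanced marriage markets, and Section 6 concludes. The Appendix proves the required estimates on stable matchings.

## 2. Related Literature

The closest paper is Ortega (2018), whose axioms adapt ideas of Sprumont (1990) and Chambers and Hayashi (2017). Ortega (2019) shows that the losses under stable integration can be large. Aue, Klein and Ortega (2020) study expected gains when unbalanced school districts merge, and Kumar, Manocha and Ortega (2020) study housing markets. These papers evaluate a stable or core outcome of the merged market. I optimize over all matchings, subject to a limit on the number of losers.

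Hafalir, Kojima and Yenmez (2022) give conditions under which interdistrict school choice harms no student. Kamada, Kojima and Matsushita (2025) estimate the gains from full and partial integration of daycare markets. Here both sides of the market are protected.

The distinction matters. Ortega, Ziegler, Arribillaga and Zhao (2024) show that, if only students count, almost all of them can be improved within a single random market. Their proof finds a giant component in the envy digraph. If both sides count, a stable matching cannot be improved at all, so every gain must come from integration. Cycles that improve both sides are used for teacher reassignment by Combe, Tercieux and Terrier (2022).

My estimates on stable matchings start from the integral formula of Knuth (1997), developed by Pittel (1989, 1992). Ashlagi, Braverman and Zhao (2023) use it to show that welfare on each side of a balanced market is approximately exponentially distributed. Arnosti (2022) proposes a Poisson description of markets with finite quotas. I need a joint statistic of matched partners, for unbalanced markets and quotas as well. In the boundary case I need it with error $O(n^{-1/3})$.

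Finally, phase transitions in random digraphs go back to Karp (1990) and Łuczak (1990); Bloznelis, Götze and Jaworski (2012) treat inhomogeneous digraphs. The scale $n^{1/3}$ is known for the homogeneous critical digraph (Łuczak and Seierstad, 2009; Coulson, 2019; Goldschmidt and Stephenson, 2019), and my count of cycles follows Coulson's approach. The depth-first search arguments adapt Ben-Eliezer, Krivelevich and Sudakov (2012) and Krivelevich and Sudakov (2013). The new findings are that stability places a two-market merger inside the critical window, the general index, and the trade-off between winners and losers.

## 3. Model

The *society* $S$ consists of $\kappa$ disjoint *communities*, and a *population* is a set of communities. Community $C$ has $n_C$ students and $m_C$ colleges. Every college has $q$ seats. Each agent strictly ranks the other side of the whole society and finds everyone acceptable. When $q=1$, I speak of marriage markets, with students as men and colleges as women.

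A matching is *stable* if no student prefers to her assignment a college that has an empty seat or prefers her to one of its students. Colleges compare classes *seat by seat*. A college is at least as well off with a new class if, for every $k$, its $k$th best student is at least as good as before, an empty seat being worst. For $q=1$ this is the ordinary preference.

### 3.1 Pro-Integration Matchings

Let $\mu$ be the *segregated matching*, in which each community uses its own student-optimal stable matching.

**Definition 1.** In a matching of $S$, an agent is a *winner* if strictly better off than under $\mu$, and a *loser* if not at least as well off. A matching without losers is *WIM*. I write $W(\ell)$ for the largest number of winners in a matching with at most $\ell$ losers.

**Definition 2.** A *matching scheme* assigns a matching to every population. It is *Pareto optimal* if each of these matchings is Pareto optimal in its population, counting both sides. It is *IM* if, whenever $P\subseteq P'$, every agent of $P$ is at least as well off in the matching for $P'$ as in the one for $P$.

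### 3.2 Random Societies

For each student $i$ and college $w$, draw *costs* $x_{iw}$ and $y_{iw}$ independently and uniformly from $[0,1]$. Student $i$ prefers lower $x_{iw}$, and college $w$ prefers lower $y_{iw}$. This gives independent uniform preference lists.

I fix $\kappa$ and $q$ and let $n\to\infty$, with $n_C/n$ and $m_C/n$ converging to positive limits. Put $d_C=\lim n_C/m_C$. Each community is assumed to belong to one of three *classes*:

- *underdemanded*, if $d_C<q$;
- *balanced*, if $n_C=qm_C$;
- *overdemanded*, if $d_C>q$.

"With high probability" (whp) means with probability tending to one. I write $X_n=\Theta_P(g_n)$ if both $X_n/g_n$ and $g_n/X_n$ are bounded in probability. The letter $c$ denotes a positive constant that may change between lines.

Let $T_1<T_2<\cdots$ be the points of a Poisson process of rate one. For $z\in(0,\infty]$, put
$$F_q(z)=\sum_{k=1}^q\mathbb P(T_k\le z),\qquad \varphi_q(z)=\frac1{F_q(z)}\sum_{k=1}^q\mathbb E\big[T_k\mathbf 1\{T_k\le z\}\big].$$

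**Definition 3.** The *index* of $C$ is $\rho_C=\varphi_q(\alpha_C)\varphi_1(\beta_C)$, where $\alpha_C,\beta_C\in(0,\infty]$ solve
$$F_q(\alpha_C)=\min(q,d_C),\qquad F_1(\beta_C)=\min(1,q/d_C).$$

A balanced community has index $(q+1)/2$. A marriage market whose short side is a fraction $r<1$ of its long side has index
$$1+\frac{(1-r)\log(1-r)}{r}<1 .$$

## 4. Results

Stable schemes hurt at most half of the agents in any merger (Ortega, 2018, Proposition 2). Replacing stability with Pareto optimality does not give a better guarantee for all societies.

**Proposition 1.** *For every $r\ge2$ there are preferences for $2^r$ one-couple communities with the following property. Every Pareto optimal scheme hurts at least a fraction $\frac12-\frac1{2r}$ of the society when some two complementary populations merge.*

*Proof.* Index the communities by $v\in\mathbb Z_2^r$. Let $g_k$ have a zero in coordinate $k$ and ones elsewhere. The man of $v$ ranks the women of $v+g_1,\dots,v+g_r$ first, in this order. The woman of $v$ ranks the men of $v+g_r,\dots,v+g_1$ first, in this order.

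Split the society according to coordinate $k$. Among an agent's $r$ favorites, only the one in $v+g_k$ lies in the same half. Matching along $g_k$ gives everyone their best available partner, so it is the only Pareto optimal matching of each half.

Now take any matching of $S$. In a couple whose communities differ by $g_j$, one spouse is worse off than in split $k$ for every $k\ne j$: the man if $k<j$, and the woman if $k>j$. All other agents are worse off than in every split. Averaging over $k$ gives the claim. ∎

For the rest of the paper the society is random. Sum $\rho_C/(1+\rho_C)$ over the communities of each class, and let $\Phi$ be the largest of the three sums.

**Theorem 1.** *Consider a random society.*

*(i) Suppose that $\Phi>1$, or that there are both underdemanded and overdemanded communities. Then there is $\delta>0$ such that whp every Pareto optimal WIM matching has at least $\delta n$ winners on each side.*

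*(ii) In every other case, $W(0)/n\to0$ in probability. If all communities belong to one class and $\Phi<1$, then $W(0)$ is bounded in probability.*

The proof uses the *improvement digraph*. Its vertices are the students matched by $\mu$. There is an arc $i\to j$ if $i$ prefers $\mu(j)$ to $\mu(i)$ and college $\mu(j)$ prefers $i$ to $j$. By stability, every arc joins different communities. Moving students along a cycle is a Pareto improvement.

Put $a_i=x_{i\mu(i)}$, $b_i=y_{i\mu(i)}$ and $z_i=a_ib_i$. These depend only on costs within communities. Given those costs, an arc $i\to j$ between communities has probability $a_ib_j$. Arcs that concern different pairs $(i,\mu(j))$ are independent.

Let $\tau_C$ equal $1/n$, $(\log n)/n$ or $1$ according as $C$ is underdemanded, balanced or overdemanded. For $i\in C$, put $s_i=a_i/\tau_C$ and $t_i=n\tau_Cb_i$. Then $z_i=s_it_i/n$, and between different communities of the same class
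$$\mathbb P(i\to j)=s_it_j/n. \tag{1}$$
Call $i$ *$K$-regular* if $s_i,t_i\in[1/K,K]$.

**Lemma 1.** *Whp, the matched students of each community $C$ satisfy the following.*

*(a) $\sum_i z_i=\rho_C+o(1)$. If $C$ is balanced and $q=1$, the error is $O(n^{-1/3})$.*

*(b) $\max_i(s_i+t_i)=O(\log^2n)$ and $\sum_i(s_i^4+t_i^4)=O(n)$.*

*(c) Uniformly in $1\le K\le\log n$, all but $O(n/K)$ of them are $K$-regular.*

*The implied constants depend only on $q$ and the limiting sizes of $C$.*

The lemma is proved in the Appendix. From now on I condition on within-community costs for which it holds.

*Proof of Theorem 1.* Put $h_C=1/(1+\rho_C)$. If the class of $C$ has sum $\Phi'$, then, summing over the other communities of that class,
$$\sum_{D\ne C}h_D\rho_D=h_C+\Phi'-1. \tag{2}$$

**Part (i).** If both kinds of imbalance occur, $\mu$ leaves $\Omega(n)$ students unmatched and $\Omega(n)$ seats empty. A Pareto optimal matching cannot have both an unmatched student and an empty seat, and the claim follows.

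Otherwise, restrict the digraph to a class with $g:=\Phi'-1>0$. I show that there are $\delta_1,c>0$ such that, for every fixed set $R$ of at most $\delta_1n/2$ colleges,
$$\mathbb P(\text{the students of colleges outside }R\text{ span no cycle})\le e^{-cn}. \tag{3}$$

By Lemma 1 and Cauchy–Schwarz, students who are not $K$-regular contribute $O(K^{-1/2})$ to $\sum z_i$. Fix $K$ so that the regular students of each $D$ have $\sum z_i\ge\rho_D-g/(4\kappa)$. Each college contributes at most $qK^2/n$ to this sum. So we can fix $\delta_1$ such that, after any $\delta_1n$ colleges are deleted, the sum is still positive and at least $\rho_D-g/(2\kappa)$.

Explore the regular students with a stack. Initially only the colleges in $R$ are *used*. Given a constant $M$, each step is as follows.

1. If the stack is empty, push a regular student of an unused college and mark that college used.
2. Pop the top student $i$. Reveal her pair of costs with every unused college of the other communities. A college is *hit* if $i$ has an arc to one of its regular students.
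3. Take the first $M$ colleges hit, or all of them if there are fewer, and mark them used. Push their regular students $j$ with $i\to j$. These are the *children* of $i$.

Run $\lfloor\delta_1n/(2M+2)\rfloor$ steps, so that at most $\delta_1n$ colleges are ever used.

Give student $i\in C$ the value $h_Cs_i$. Without the cap $M$, equations (1) and (2) show that her children have conditional expected value at least
$$s_i\sum_{D\ne C}h_D\Big(\rho_D-\frac g{2\kappa}\Big)\ \ge\ h_Cs_i+\frac g{2K}.$$
The number of hits has bounded second moment, and each hit is worth at most $qK$. Hence we can fix $M$ so that the cap lowers this expectation by at most $g/(4K)$.

The total value on the stack now has bounded increments and drift at least $g/(4K)$. By Azuma's inequality, the final stack holds $\Omega(n)$ students with probability $1-e^{-cn}$. Each of them is a child of the last student popped or of one of her ancestors, and nobody has more than $qM$ children. Her ancestral line is therefore a directed path through $\Omega(n)$ distinct colleges.

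If $j$ precedes $i$ on this path, the pair $(i,\mu(j))$ has not been examined. Consecutive students on the path lie in different communities, so $\Omega(n^2)$ of these pairs join different communities. Each independently closes a cycle with probability at least $1/(K^2n)$. This proves (3).

For small $\delta$, a union bound shows that whp a cycle remains outside every set of at most $\delta n$ colleges. Let $\nu$ be Pareto optimal and WIM, and let $R$ be the set of colleges whose students differ under $\nu$ and $\mu$. A cycle outside $R$ would improve on $\nu$, so $|R|>\delta n$. Each college in $R$ is a winner and admits a new student, who is also a winner.

**Part (ii).** Here $\mu$ either matches every student or fills every seat. A WIM matching therefore matches the same students as $\mu$ and preserves every college's enrollment. By the seat-by-seat comparison, a college's newcomers can be paired with its leavers so that it prefers each newcomer to the corresponding leaver. Thus the students who move are permuted along arcs. If $k$ students move, there are at most $2k$ winners.

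A given permutation of a given set of students consists of arcs with probability $\prod_i z_i$, provided that each step changes community. Suppose it has $f_{CD}$ steps from $C$ to $D$, so that
$$k_C:=\sum_Df_{CD}=\sum_Df_{DC}.$$
On given sets of sizes $k_C$, there are $\prod_C(k_C!)^2/\prod_{C,D}f_{CD}!$ such permutations.

Let $C$ have $N_C$ matched students, and put $\hat\rho_C=\sum_{i\in C}z_i$. Maclaurin's inequality gives
$$\sum_{|J|=k_C}\ \prod_{i\in J}z_i\le\binom{N_C}{k_C}\Big(\frac{\hat\rho_C}{N_C}\Big)^{k_C}\le\frac{\hat\rho_C^{\,k_C}}{k_C!}\,e^{-k_C(k_C-1)/(2N_C)},$$
where $J$ ranges over sets of matched students of $C$. Also $\prod_{C,D}(h_D/h_C)^{f_{CD}}=1$. So the expected number of permutations along arcs with counts $(f_{CD})$ is at most
$$O(1)\,e^{-ck^2/n}\prod_C\Bigg[k_C!\prod_{D\ne C}\frac{(\hat\rho_Dh_D/h_C)^{f_{CD}}}{f_{CD}!}\Bigg]. \tag{4}$$
For each $k$ there are at most $(k+1)^{\kappa^2}$ choices of the counts.

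Suppose there is one class. By the multinomial theorem, the bracket for $C$ is at most $\big(\sum_{D\neq C}\hat\rho_Dh_D/h_C\big)^{k_C}$. By (2), the base is $1+(\Phi-1)/h_C+o(1)$. If $\Phi<1$, then (4) decays geometrically in $k$, uniformly in large $n$, so $W(0)$ is bounded in probability. If $\Phi=1$, then (4) is at most $e^{o(n)-ck^2/n}$, which rules out $k\ge\varepsilon n$ for every $\varepsilon>0$.

Suppose there are two classes. The expected number of arcs from the class with smaller $\tau$ to the other is $O(n/\log n)$, so whp there are at most $n/\sqrt{\log n}$. A permutation crosses equally often in both directions. We may thus restrict (4) to counts with at most $j=2n/\sqrt{\log n}$ crossings.

Divide $\hat\rho_Dh_D/h_C$ by $\log n$ whenever $C$ and $D$ are in different classes, and compensate with a factor $(\log n)^j=e^{o(n)}$. The base in the multinomial bound is again at most $1+o(1)$, and the same conclusion follows. ∎

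Theorem 1 has three immediate consequences.

- Two marriage markets can merge with linearly many winners and no losers only if one has spare men and the other spare women.
- Three marriage markets with the same imbalance can do so exactly when their index exceeds $1/2$. This means that the short side exceeds about $71.5\%$ of the long side.
- Two balanced markets can do so exactly when $q\ge2$, because $\Phi=2(q+1)/(q+3)$.

There is a simple intuition for the boundary case. A man's wife is his favorite among the local women who are willing to have him. In a second community of the same kind, he therefore finds on average one willing woman whom he likes better. Her husband must then find a better wife as well, and so on. With one foreign community this chain is a critical branching process. With two it can grow.

## 5. Winners and Losers in Balanced Marriage Markets

In this section $q=1$ and every community is balanced. The vertices of the improvement digraph are the couples of $\mu$, and all arcs are independent.

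**Theorem 2.** *For two balanced random marriage markets and any sequence of integers $0\le\ell<n$,*
$$W(\ell)=\Theta_P\big(n^{1/3}(1+\ell)^{2/3}\big).$$

*Proof.* Paths and cycles have distinct vertices, and their length is their number of arcs. The weight of a walk is the product of its arc probabilities.

Each interior vertex $v$ of a walk contributes a factor $z_v$, and $\sum z_v=1+O(n^{-1/3})$ in each community. Hence there is a constant $c_1\ge1$ such that, for each $1\le k\le2n^{1/3}$, the walks of length $k$ have total weight at most
$$c_1s_it_j/n\ \text{ from $i$ to $j$},\qquad c_1s_i\ \text{ from $i$},\qquad c_1t_j\ \text{ to $j$}. \tag{5}$$

**Step 1: few couples lie on long paths.** I use two standard facts about independent arcs. Decreasing events are positively correlated (Harris, 1960). The probability that two increasing events are witnessed by disjoint sets of arcs is at most the product of their probabilities (van den Berg and Kesten, 1985).

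Let $p_k(i)$ be the probability that a path of length $k$ starts at $i$, and put
$$G_k=\max_C\frac1n\sum_{j\in C}t_jp_k(j)=O(1).$$
Such a path consists of an arc $i\to j$ and a path from $j$ that avoids $i$. Harris's inequality gives
$$p_k(i)\le1-\prod_j\Big(1-\frac{s_it_j}np_{k-1}(j)\Big)\le1-e^{-\lambda s_iG_{k-1}},$$
where $j$ ranges over the other community and $\lambda=1+O(n^{-1}\log^4n)$. Since $1-e^{-x}\le x/(1+x/2)$,
$$G_k\le\max_C\sum_{i\in C}\frac{\lambda z_iG_{k-1}}{1+s_iG_{k-1}/2}\le\big(1+O(n^{-1/3})\big)\frac{G_{k-1}}{1+cG_{k-1}}.$$
The last inequality holds because $G_{k-1}$ is bounded and, for a fixed large $K$, the $K$-regular couples carry a positive share of $\sum z_i$.

Taking reciprocals and iterating gives $G_k=O(1/k)$ for $1\le k\le n^{1/3}$. Hence $p_k(i)=O(s_i/k)$. By symmetry, a path of length $k$ ends at $i$ with probability $O(t_i/k)$.

For $1\le L\le n^{1/3}$, call $i$ *$L$-deep* if it is the midpoint of a path of length $2L$ or lies on a cycle of length at most $2L$. Every vertex on a cycle is $L$-deep. The van den Berg–Kesten inequality and (5) give
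$$\mathbb P(i\text{ is $L$-deep})=O\big(s_it_i(L^{-2}+L/n)\big)=O(s_it_i/L^2). \tag{6}$$

**Step 2: the upper bound.** Take a matching with at most $\ell$ losers. Pairing up its single agents creates no loser and removes no winner, so assume that it is perfect. It then permutes the couples of $\mu$.

Each step of the permutation between distinct couples is either an arc or a marriage that contains a loser. Deleting the steps of the second kind splits the couples that move into cycles and at most $\ell$ paths. All but $2L\ell$ of these couples are $L$-deep. By (6),
$$\mathbb E\,W(\ell)=O(L\ell+n/L^2).$$
Take $L=\lfloor(n/(1+\ell))^{1/3}\rfloor$ and apply Markov's inequality.

**Step 3: counting paths and cycles.** Let $1\le k\le n^{1/3}$. Choose the vertices of a path or cycle of length $k$ one at a time. Excluding those already chosen changes each of $\sum z_i$, $\sum s_i/n$ and $\sum t_i/n$ by $O(kn^{-1}\log^4n)=o(n^{-1/3})$. The last two sums are bounded away from zero by Lemma 1(c). So the expected number of paths of length $k$ is $\Omega(n)$. For even $k$, the expected number of cycles of length $k$ is $\Omega(1/k)$.

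For a path or cycle $\gamma$, put $H(\gamma)=\sum_{i\in\gamma}(1+s_i+t_i)$. If paths of length $k$ are sampled in proportion to their weights, then $H$ has mean $O(k)$. To see this, drop the requirement of distinct vertices in the numerator and use Lemma 1(b). The same holds for cycles. Call $\gamma$ *light* if $H(\gamma)\le c_2k$. For a large constant $c_2$, Markov's inequality shows that both lower bounds remain true for light paths and cycles.

Now let $L\le\varepsilon_0n^{1/3}$, with $\varepsilon_0$ a small constant. Condition on the presence of a light path $\gamma$ of length $L$. Another path $\gamma'$ of length $L$ that meets $\gamma$ shares with it $r\ge1$ maximal segments, which may be single vertices. Each segment is determined by its first and last vertex.

The rest of $\gamma'$ consists of $r-1$ connecting pieces and two possibly empty end pieces. None uses an arc of $\gamma$. Their lengths have a known sum, so there are at most $(L+1)^r$ choices for them. Applying (5) to the pieces and summing over the ends of the segments bounds the expected number of such $\gamma'$ by
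$$\sum_{r\ge1}c_1^{r+1}n^{1-r}(L+1)^rH(\gamma)^{2r}=O(L^3). \tag{7}$$
The series has ratio $O(L^3/n)$, which is below $1/2$ for small $\varepsilon_0$.

Similarly, condition on a light cycle $\gamma$ of length at most $L$. Another cycle of length at most $L$ that meets it has $r\ge1$ shared segments and $r$ connecting pieces. The expected number of these cycles is at most
$$\sum_{r\ge1}\big(c_1LH(\gamma)^2/n\big)^r=O(L^3/n). \tag{8}$$

**Step 4: the lower bound for $\ell\le1$.** Fix a small $\eta>0$ and put $L=\lfloor\eta n^{1/3}\rfloor$. Let $X$ count the light cycles with length in $[\eta L,L]$. Step 3 gives $\mathbb EX\ge c\log(1/\eta)$.

Disjoint cycles are independent, so (8) gives $\operatorname{Var}X=O(\mathbb EX)$. Thus $X>0$ with probability $1-O(1/\log(1/\eta))$. Trading along one such cycle creates at least $2\eta L$ winners and no loser.

**Step 5: the lower bound for $\ell\ge2$.** Fix a small $\eta>0$. Since $W$ is nondecreasing, it suffices to treat $\ell\le\eta^2n$. Put $L=\lfloor(\eta^2n/\ell)^{1/3}\rfloor$.

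Retain each light path of length $L$ in the digraph independently with probability $\eta/L^3$. Let $Y$ count the retained paths, and let $Y'$ count the ordered pairs of distinct retained paths that meet. By Step 3,
$$\mathbb EY\ge c\ell/\eta,\qquad\mathbb EY'=O(\eta)\,\mathbb EY,\qquad\operatorname{Var}Y\le\mathbb EY+\mathbb EY'.$$
By the inequalities of Chebyshev and Markov, $Y-Y'\ge\mathbb EY/4\ge\ell$ with probability $1-O(\eta)$. In that case there are $\ell$ disjoint paths of length $L$.

Trade along $\lfloor\ell/2\rfloor$ of them, and on each one marry the last man to the first woman. This creates at most $\ell$ losers and at least $2L\lfloor\ell/2\rfloor\ge c\,\eta^{2/3}n^{1/3}\ell^{2/3}$ winners. ∎

Bilateral improvements are so scarce that they rarely conflict. This removes the obstacle behind Ortega's impossibility result for three communities.

**Proposition 2.** *For three balanced random marriage markets, whp there is a Pareto optimal and IM scheme that selects the men-optimal stable matching in each single community. Its matching for the whole society has $\Omega(n)$ winners.*

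*Proof.* By (6) with $L=\lfloor n^{1/3}\rfloor$, a couple $i\in C$ lies on a cycle inside $C\cup D$ with probability $O(s_it_in^{-2/3})$. These events are independent for the two choices of $D$. The expected number of couples for which both occur is
$$O\Big(n^{-4/3}\sum_is_i^2t_i^2\Big)=O(n^{-1/3}),$$
so whp there is none.

For each pair of communities, choose a Pareto optimal matching that weakly dominates $\mu$ on that pair. It changes only couples on cycles inside the pair. The three sets of changes are therefore disjoint, and can all be made at once. For $S$, choose a Pareto optimal matching that weakly dominates the result.

The scheme is IM by construction. It is Pareto optimal on single communities because $\mu$ is stable there. Theorem 1(i), with $\Phi=3/2$, gives the number of winners. ∎

With many communities, the gains reach almost everyone and are large.

**Proposition 3.** *For every $\varepsilon\in(0,1)$ there is $\Lambda$ with the following property. Consider $\kappa$ random marriage markets, each with $n$ men and $n$ women, and fix $\theta,\theta'\ge1$ with $\theta\theta'\le\kappa/\Lambda$. Whp, some WIM matching divides the costs of at least a fraction $1-\varepsilon$ of the men by more than $\theta$, and those of at least a fraction $1-\varepsilon$ of the women by more than $\theta'$.*

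*Proof.* By Lemma 1(c), we can choose $K$, independently of $\kappa$, so that the set $V$ of $K$-regular couples has $|V|\ge(1-\varepsilon/2)\kappa n$. On $V$, keep the arc $i\to j$ only if $x_{i\mu(j)}<a_i/\theta$ and $y_{i\mu(j)}<b_j/\theta'$. Between different communities, this has probability at least $1/(K^2\theta\theta'n)$.

Put $k=\lfloor\varepsilon\kappa n/8\rfloor$ and $\Lambda=260K^2/\varepsilon^2$. Take two disjoint $k$-subsets of $V$. At least $k(k-n)\ge k^2/2$ of the pairs between them join different communities. So the probability of no arc from the first to the second is at most $e^{-2\kappa n}$. There are at most $4^{\kappa n}$ pairs of subsets, so whp such an arc always exists.

Run depth-first search on $V$. At some moment there are equally many finished and unvisited vertices. No arc leads from the former to the latter, so each set has fewer than $k$ elements. The remaining vertices form a directed path. An arc from its last $k$ vertices to its first $k$ closes a cycle of length at least $|V|-4k\ge(1-\varepsilon)\kappa n$. Trade along this cycle. ∎

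For comparison, the men-optimal stable mechanism divides men's average rank by about $\kappa$ when $n$ is large (Ortega, 2018). Taking $\theta=\kappa/\Lambda$ gives most men a cost reduction of the same order, and nobody loses.

## 6. Conclusion

Under independent uniform preferences, the scope for integration without losers has a sharp threshold. Two balanced marriage markets lie exactly on it, so helping a positive fraction of their members requires hurting a positive fraction. A third community, or a second seat in each college, removes this conflict.

Three questions remain open.

*1. More communities.* Proposition 2 relies on every proper population having few improvements. This fails for $\kappa\ge4$, and I do not know whether its conclusion survives.

*2. Small imbalances.* I do not cover imbalances that are nonzero but $o(n)$. Such imbalances can change stable outcomes drastically (Ashlagi, Kanoria and Leshno, 2017).

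*3. Correlated preferences.* The improvement digraph is defined for any preferences, but the index is derived only for independent uniform ones.

## Appendix: Proof of Lemma 1

The idea is that, up to a polynomial factor in probability, the agents in a stable matching behave like independent searchers.

Fix a community $C$. Each of its stable matchings matches exactly $N=\min(n_C,qm_C)$ students. A *configuration* is a matching of $N$ students together with the costs $(a_i,b_i)$ of its pairs. Set $a_i=1$ for an unmatched student. Let $\bar b_w$ be the largest $b_i$ at college $w$ if $w$ is full, and $1$ otherwise. Put
$$A=\sum_ia_i,\qquad B=\sum_w\bar b_w,\qquad Z=\sum_{(i,w)\text{ matched}}a_i\bar b_w\le\min(A,qB).$$

Given a configuration, its matching is stable with probability
$$\prod_{(i,w)\text{ not matched}}(1-a_i\bar b_w)\le e^{-AB+Z}.$$
Integrating $e^{-AB+Z}$ over a set of configurations therefore bounds the expected number of stable matchings in that set. Whp all costs exceed $n^{-3}$, so I consider only configurations with $A,B\ge n^{-3}$.

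**Step 1: a reference model.** For $\alpha,\beta>0$, perform the following independent experiments.

- Each student draws an exponential variable of rate $\beta$. If it is below one, she is matched at that cost.
- Each college takes the first $q$ points of a Poisson process of rate $\alpha$ on $[0,1]$, or all of them if there are fewer. These are the costs of its filled seats.

If exactly $N$ students are matched and $N$ seats are filled, join them by a uniformly random bijection. This defines a sub-probability measure $Q_{\alpha,\beta}$ on configurations, with density
$$(\alpha\beta)^Ne^{-\beta A-\alpha B}/N!.$$

Assign to each configuration the smallest integer powers $\beta$ and $\alpha$ of $1+1/N$ with $\beta A\ge N$ and $\alpha B\ge N$. Only $O(n^2\log^2n)$ pairs $(\alpha,\beta)$ occur. For the assigned pair, $\beta A+\alpha B\le2N+2$ and $\alpha\beta\ge N^2/(AB)$. So the ratio of $e^{-AB+Z}$ to the reference density is at most
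$$N!\,e^{2N+2}\Big(\frac{AB}{N^2}\Big)^Ne^{-AB+Z}=O(\sqrt n)\,e^{Z-NI(AB/N)}, \tag{9}$$
where $I(x)=x-1-\log x\ge0$.

**Step 2: whp $Z=O(\log n)$ in the student-optimal stable matching.** We have $Z\le\sqrt{qAB}$, and $I(x)\ge cx$ for $x\ge2$. Thus (9) is exponentially small when $AB>2N$. Summing over the pairs $(\alpha,\beta)$ shows that whp every stable matching has $AB\le2N$.

If $C$ is underdemanded, then $\Omega(n)$ colleges are not full, so $B=\Omega(n)$ and $A=O(1)$. If $C$ is overdemanded, then $A=\Omega(n)$ and $B=O(1)$. In both cases $Z=O(1)$.

If $C$ is balanced, I use the coupon-collector argument of Wilson (1972). Run student-proposing deferred acceptance one proposal at a time. It ends when all colleges are full. A college that is not full has rejected nobody, so it receives the next proposal with conditional probability at least $1/m_C$. A binomial tail bound and a union bound over colleges show that whp the number $J$ of proposals is at most $\lceil2m_C\log m_C\rceil$.

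Given the ordinal preferences, the $a_i$ are independent order statistics of $m_C$ uniform variables, and their ranks sum to $J$. So $A$ has conditional mean $J/(m_C+1)$ and conditional variance at most $J/(m_C+1)^2$. Hence whp $Z\le A=O(\log n)$.

**Step 3: concentration.** When $Z=O(\log n)$, the ratio (9) is at most $n^{O(1)}e^{-NI(AB/N)}$. This has two consequences for the student-optimal stable matching and its assigned pair $(\alpha,\beta)$.

First, whp $AB=N(1+O(n^{-0.4}))$, because otherwise $NI(AB/N)\ge cn^{0.2}$. It follows that
$$\alpha\beta=N\big(1+O(n^{-0.4})\big),\qquad\alpha\sim A. \tag{10}$$

Second, a property holds whp if its failure has $Q_{\alpha,\beta}$-measure smaller than every power of $1/n$, uniformly in $(\alpha,\beta)$. For matched students, put $u_i=\beta a_i$ and $v_i=\alpha b_i$. I apply this principle to the following properties:
$$n_CF_1(\beta)=N+O(n^{0.6}),\qquad m_CF_q(\alpha)=N+O(n^{0.6}), \tag{11}$$
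$$\sum v_i=m_CF_q(\alpha)\varphi_q(\alpha)+O(n^{0.6}),\qquad\sum u_iv_i=\varphi_1(\beta)\sum v_i+O(n^{0.6}), \tag{12}$$
$$\max_i\max(u_i,v_i)\le\log^2n,\qquad\sum(u_i^4+v_i^4)=O(n), \tag{13}$$
$$\#\{i:u_i<1/k\}+\#\{i:v_i<1/k\}\le\frac{n_C+m_C}k+O(n^{0.6})\quad(k=1,\dots,n). \tag{14}$$

In the reference experiments, each $u_i$ is a unit exponential variable that has fallen below $\beta$. Each $v_i$ is one of the first $q$ points of a unit Poisson process that has fallen below $\alpha$. Truncating them at $\log^2n$ changes probabilities and means by less than every power of $1/n$.

After truncation, each count or sum above except $\sum u_iv_i$ is made of independent terms, one per student or per college, bounded by a power of $\log n$. Hoeffding's inequality makes a deviation of $n^{0.6}$ superpolynomially unlikely. For $\sum u_iv_i$, condition on the set of matched students, the colleges' points and the bijection. The $u_i$ are then independent with mean $\varphi_1(\beta)$, and the same inequality applies. So (11)–(14) hold whp.

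**Step 4: conclusion.** The functions $\varphi_1$ and $\varphi_q$ are bounded, so (10)–(12) give
$$\sum_iz_i=\frac{\sum u_iv_i}{\alpha\beta}=\varphi_q(\alpha)\varphi_1(\beta)+O(n^{-0.4}). \tag{15}$$
By (11), $\alpha\to\alpha_C$ and $\beta\to\beta_C$ in $(0,\infty]$. This proves the first claim in (a).

If $C$ is underdemanded, $\alpha_C$ is finite, and (10) shows that $\beta$ has order $n$. If $C$ is overdemanded, $\beta_C$ is finite and $\alpha$ has order $n$.

If $C$ is balanced, (11) gives
$$e^{-\alpha}\le q-F_q(\alpha)=O(n^{-0.4}),$$
while $\alpha\sim A=O(\log n)$. So $\alpha$ has order $\log n$ and $\beta$ has order $n/\log n$. Since $\varphi_1(x)=1-xe^{-x}/(1-e^{-x})$, for $q=1$ the right side of (15) is $1+O(n^{-0.4}\log n)$. This completes (a).

In all three classes, $\beta$ has order $1/\tau_C$ and $\alpha$ has order $n\tau_C$. Thus $s_i/u_i$ and $t_i/v_i$ lie between positive constants. Claims (b) and (c) now follow from (13) and (14). ∎
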